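\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[parfill]{parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}
\title[The Asymptotic Exchange Rate between Experiments]{The Asymptotic Exchange Rate between Experiments: Complex States and Finitely Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many observations from one menu of data sources replace $t$ observations from another when the state may be infinite dimensional. The state space is convex. The signal densities are affine in the state, are bounded above and away from zero, and have finite metric entropy in the uniform norm. The agent chooses adaptively among finitely many sources. She has bounded losses and a bounded number of actions in each of arbitrarily many separate tasks. We show that the asymptotic exchange rate that serves all priors and losses is exactly a ratio of Fisher informations. No smoothness and no bound on the growth of the entropy are needed. The restriction on actions cannot be dropped: without it the exchange rate can be infinite when the state is a function with H\"older exponent below one half.
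\end{abstract}
\maketitle

\section{Introduction}

An agent who can buy large amounts of data must decide which data to buy. With finitely many states and actions, Moscarini and Smith \cite{MS} answered this question by ranking experiments according to the exponential rate at which they reveal the state. Cripps \cite{Cripps} took up their program for large state spaces. Using the bounds of Yang and Barron \cite{YB}, he showed that learning is slower there and that its rate is governed by metric entropy.

This leaves the ranking of experiments open. Two sources of data about the same unknown function usually have the same rate of learning. The choice between them then depends on constants, which entropy bounds do not determine and which vary with the agent's prior and payoffs.

Here we determine the exchange rate between two such sources. We assume that the state space is convex, and that the signal densities are affine in the state, bounded above and away from zero, and of finite entropy in the uniform norm. Let $\kappa$ be the supremum, over all states and directions, of the ratio of the Fisher information of a source $f$ to that of a source $e$. Let $R_e(t)$ and $R_f(t)$ be the agent's expected losses after $t$ observations. For every $s>\kappa$, $\delta>0$ and $k$ there is a $c>0$ such that, for all large $t$,
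$$
R_e(\lfloor st\rfloor)\leq(1+\delta)R_f(t)+\exp(-ct).
$$
This holds simultaneously for all priors and all $[0,1]$-valued losses on $k$ actions. No $s<\kappa$ has this property. The entropy of the state space may grow arbitrarily fast. Because the comparison is multiplicative, it is informative whenever losses vanish more slowly than exponentially, which is the usual situation in large state spaces.

The result we prove is more general in two ways. The agent may face any number of separate tasks with $k$ actions each, and she may experiment actively among finitely many sources. In the second case $\kappa$ compares each source on one menu with combinations of the sources on the other.

Complexity still plays a role: it limits how many actions the comparison can accommodate. Suppose that each signal changes the odds of the states by a proportion of at most $\varepsilon$, with $\varepsilon$ small, and allow a fixed proportional margin in the sample size. Then the Fisher comparison is correct up to a factor $k^{O(\varepsilon)}$ in the loss, and we show that this order is attained. In a H\"older example the comparison survives with $\exp(t^a)$ actions when $a$ is small. If the H\"older exponent is below one half, it fails completely for a larger $a<1$.

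The large-sample comparison of experiments for all decision problems has been studied for finite state spaces by Mu, Pomatto, Strack and Tamuz \cite{MPST} and by Farooq, Fritz, Haapasalo and Tomamichel \cite{FFHT}. Li and Liu \cite{LL} consider sequential sampling. In finite dimensions the local comparison by Fisher information is classical, as is the idea of restricting attention to $k$ actions \cite{LeCam,Torgersen}. For unknown functions, exact comparisons have come from Gaussian approximations \cite{BL,Nussbaum,GN}. These need a H\"older exponent above one half, and Brown and Zhang \cite{BZ} showed that they fail at one half. They therefore exclude the Brownian paths of Callander \cite{Callander}, which are the leading example of complexity in \cite{Cripps}. Entropies of action sets have recently been used to bound rates of learning \cite{Chen,DEM}. Our concern is the exact constant in the comparison of two sources.

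Our method is closest to work in information theory. For single sources, $\kappa\leq1$ is the ``less noisy'' order of K\"orner and Marton \cite{KM}, as characterized by Makur and Polyanskiy \cite{MP}. This order is preserved under repeated sampling \cite{PW}, so it ranks mutual informations and mean squared errors. It does not rank general Bayes losses. We exchange observations one at a time, as in Lindeberg's method \cite{Chatterjee}. This has been combined with a smoothed maximum in \cite{CCK}, and has been used to reduce mutual information to Fisher information in \cite{KXZ}. The new step is to smooth the Bayes loss so that the error in each exchange is a small \emph{fraction} of the value of one observation. A small margin in the sample size then absorbs these errors, however many exchanges are made.

The paper proceeds as follows. Section 2 gives two examples and Section 3 the model. Section 4 contains upper and lower bounds for weak signals, followed by the main result. Section 5 returns to the examples. Section 6 discusses the demand for information and the limits of the result. The proofs are in the Appendix.

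\section{Examples of Learning Problems}
\label{ex}

This section adapts the two examples of \cite{Cripps}. In each we remove the agent's budget constraint and give her a choice of data. Throughout, $r\in(0,1]$.

\subsection{Allocating Effort to Tasks}

A worker's ability at the tasks $x\in[0,1]$ is an unknown density $\theta$. It takes values in $[M^{-1},M]$, where $M>1$, and satisfies $|\theta(x)-\theta(x')|\leq|x-x'|^r$. A manager chooses an effort $a(x)\in[M^{-1},M]$ for each task. She obtains output $a^{1-\beta}\theta^\beta$ and pays the wage $(1-\beta)a$, where $\beta\in(0,1)$. Her loss relative to full information is
$$
\int_0^1\ell(a(x),\theta(x))\,dx,\qquad \ell(a,\theta):=\beta\theta+(1-\beta)a-a^{1-\beta}\theta^\beta.
$$
When $\beta=1/2$ this is half the squared Hellinger distance.

She can buy clean records of the worker's past tasks, which are draws from $f_\theta=\theta$. Or she can buy contaminated records, which are draws from $e_\theta=q\theta+1-q$ for a known $q\in(0,1)$. She wants to know how many contaminated records will replace $t$ clean ones.

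\subsection{Exploring a Space of Alternatives}

A trial of the alternative $x\in[0,1]$ has an outcome $\pm1$ with mean $\theta(x)\in[-\frac12,\frac12]$, where $|\theta(x)-\theta(x')|\leq|x-x'|^r$. The alternatives are divided into $m$ equal intervals. In each period the agent picks an interval in the light of her past observations. A uniformly random alternative from that interval is then tried, and she sees which one it is.

An accurate technology reports the outcome. A noisy technology reverses it with probability $1/4$, so that its report has mean $\theta(x)/2$. Afterwards the agent either adopts a set $D$ of alternatives and receives $\int_D\theta$, or selects one alternative $x$ and receives $\theta(x)$. Her loss is again measured relative to full information.

\section{The Model}

This section describes the sources of data and the decision problems, and then defines the exchange rate.

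The state space $\Theta$ is a convex subset of a real vector space. A \emph{source} $g$ is a family of densities $g_\theta$ with respect to a probability measure $\nu_g$. The map $\theta\mapsto g_\theta$ is affine, and the densities take values in $[M^{-1},M]$. Observations are independent given the state and the sources used.

The multiples of differences of states form a vector space $V$ of directions. For $v=b(\theta'-\theta'')$ write $g_v:=b(g_{\theta'}-g_{\theta''})$. The Fisher information at $\theta$ in the direction $v$ is
$$
I_g(\theta,v):=\int\frac{g_v^2}{g_\theta}\,d\nu_g.
$$

A \emph{menu} is a finite set of sources, and we compare two menus $\cE$ and $\cF$. We say that the model has \emph{finite uniform entropy} if $\Theta$ is totally bounded in the distance
$$
d_\infty(\theta,\theta'):=\max_{g\in\cE\cup\cF}\Vert g_\theta-g_{\theta'}\Vert_{L_\infty(\nu_g)}.
$$
Any equicontinuous families of densities on a compact metric space have this property.

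\begin{definition}
A decision problem of \emph{width} $k$ consists of a prior on $\Theta$, a probability space $(Z,\lambda)$ of tasks, and a loss $L(z,a,\theta)\in[0,1]$ for $a\in\{1,\dots,k\}$. The decision maker (DM) chooses an action $a(z)$ for every task and loses $\int L(z,a(z),\theta)\,\lambda(dz)$.%
\footnote{Losses and densities are jointly measurable, and $d_\infty$-balls are measurable.}
\end{definition}

A problem with $k$ actions in all is the case of one task. Let $R_\cE(t)$ be the infimum of the DM's expected loss when she takes $t$ observations before acting, and chooses the source of each from $\cE$ after seeing the earlier ones.

\begin{definition}
A number $s>0$ is \emph{sufficient} if, for every $k$ and $\delta>0$, there is a $t_0$ such that
$R_\cE(\lfloor st\rfloor)\leq R_\cF(t)+\delta$ for all $t\geq t_0$ and all problems of width $k$. The \emph{exchange rate} is the infimum of the sufficient numbers, or $\infty$ if there are none.
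\end{definition}

The content of this definition is that $t_0$ does not depend on the prior or on the loss. Our candidate for the exchange rate is
\begin{equation}
\kappa:=\sup_{\theta\in\Theta}\max_{f\in\cF}\ \inf\Big\{\sum_{e\in\cE}c_e:\ c_e\geq0,\ \ I_f(\theta,v)\leq\sum_{e\in\cE}c_eI_e(\theta,v)\ \ \forall v\in V\Big\}.
\label{kappa}
\end{equation}
When each menu has one source, this is the supremum of $I_f/I_e$.

\section{The Exchange Rate and Complexity}

We begin with the measures of complexity that we need. We then give an upper and a lower bound for sources whose individual signals are weak. The last subsection uses metric entropy to reduce the general model to this case.

\subsection{Complexity of States and Actions}

Two functions describe the state space. Let $d(\theta,\theta')^2:=\sum_{e\in\cE}\Vert e_\theta-e_{\theta'}\Vert_2^2$. As the densities are bounded, this is equivalent to a Hellinger distance. Let $N(\gamma)$ be the size of a smallest $\gamma$-net of $\Theta$ in the distance $d$, so that $\log N(\gamma)$ is the metric entropy. Also let
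$$
\omega(\gamma):=\sup\{d_\infty(\theta,\theta'):d(\theta,\theta')\leq\gamma\}.
$$
The entropy determines how quickly the state can be located to within $\gamma$. After that, $\omega(\gamma)$ bounds the effect of one more signal on the DM's beliefs.

The actions matter because they put kinks into the Bayes loss. Fix states $\theta_1,\dots,\theta_n$, and regard this loss as a function of an unnormalized belief $\mu\in\R^n_{++}$. Products of vectors are taken coordinatewise. One observation from $g$ turns a loss function $\phi$ into
$$
T_g\phi(\mu):=\int\phi\big(\mu_1g_{\theta_1}(x),\dots,\mu_ng_{\theta_n}(x)\big)\,\nu_g(dx).
$$

\begin{definition}
A function $\phi:\R^n_{++}\rightarrow\R_{++}$ is \emph{$\Lambda$-smooth} if it is $C^3$, concave and homogeneous of degree one, and if $\psi(u):=\phi(\mu(1+uh))$ satisfies
$|\psi'''(0)|\leq\Lambda|\psi''(0)|$ for all $\mu$ and all $h\in[-1,1]^n$.
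\end{definition}

This is a form of the compatibility condition of Nesterov and Nemirovskii \cite{NN}. We remove the kinks by replacing each minimum with a CES aggregate. For $p>0$ and $x\in\R^k_{++}$,
\begin{equation}
S_p(x):=\Big(\sum_{a=1}^kx_a^{-p}\Big)^{-1/p},\qquad S_p(x)\leq\min_ax_a\leq k^{1/p}S_p(x).
\label{ces}
\end{equation}
The first lemma says that the resulting smoothness depends on neither the number of states nor the number of actions.

\begin{lemma}
Positive linear combinations and the operators $T_g$ preserve $\Lambda$-smoothness. If $\phi_1,\dots,\phi_k$ are $\Lambda$-smooth, then $S_p(\phi_1,\dots,\phi_k)$ is $(\Lambda+7(p+1))$-smooth.
\label{smooth}
\end{lemma}

Say that $g$ is \emph{$\varepsilon$-weak} on $\Theta_0\subset\Theta$ if $|g_\theta/g_{\theta'}-1|\leq\varepsilon$ almost everywhere, for all $\theta,\theta'\in\Theta_0$. The second lemma says that Fisher information compares the values of two weak signals when the loss is smooth.

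\begin{lemma}
Let $\Theta_0$ be convex and contain $\theta_1,\dots,\theta_n$. Suppose that $e$ and $f$ are $\varepsilon$-weak on $\Theta_0$, with $\varepsilon<1$, and that $I_f\leq\kappa_0I_e$ on $\Theta_0\times V$. Then every $\Lambda$-smooth $\phi$ satisfies $T_e\phi\leq\phi$ and
$$
\phi-T_f\phi\leq\kappa_0(1-\varepsilon)^{-2\Lambda}(\phi-T_e\phi).
$$
\label{one}
\end{lemma}

\subsection{An Upper Bound for Weak Signals}

It is convenient to let the data arrive in $B$ batches. The DM chooses the source of each batch after seeing the previous batches. The batch sizes are independent Poisson variables with mean $y$. Let $\tilde R_\cE(y)$ be her least expected loss.

The proof of the following bound smooths both the choice of action and the choices of source. By Lemma \ref{smooth} every continuation loss is then smooth. Lemma \ref{one} allows the observations to be exchanged one at a time without raising this loss. The only price paid is the one in (\ref{ces}).

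\begin{proposition}
Let $\cE=\{e_1,\dots,e_m\}$ and $\cF=\{f_1,\dots,f_m\}$ be $\varepsilon$-weak on a convex set $\Theta_0$, with $\varepsilon<1$. Suppose that $I_{f_j}\leq\kappa_0I_{e_j}$ on $\Theta_0\times V$ for each $j$. If $p,y>0$ and $s\geq\kappa_0(1-\varepsilon)^{-14B(p+1)}$, then
$$
\tilde R_\cE(sy)\leq(k\,m^B)^{1/p}\,\tilde R_\cF(y)
$$
for every problem of width $k$ whose prior has finite support in $\Theta_0$.
\label{up}
\end{proposition}

Neither the number of states nor the sample size appears in the factor. Take one source, one batch and a fixed ratio $s/\kappa_0>1$. For small $\varepsilon$ we can choose $p$ of order $1/\varepsilon$, and the factor becomes $k^{O(\varepsilon)}$.

\subsection{A Lower Bound for Weak Signals}

The factor $k^{O(\varepsilon)}$ is not an artifact of the smoothing. Suppose the DM must pick one of many independent questions and answer it. She will pick the question on which her data happen to be most decisive. A source with rare, relatively strong signals produces more such luck than a source with frequent, faint signals. This remains so even when the second sample has many times the Fisher information of the first.

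\begin{proposition}
For every $s\geq1$ there are $c>0$ and $k_0$ with the following property. For every $\varepsilon\in(0,\frac12]$ and even $k\geq k_0$, there are numbers $\kappa_0,y>0$, two $\varepsilon$-weak sources on a cube with $I_f\leq\kappa_0I_e$, and a problem with $k$ actions and a finitely supported prior, such that with one batch
$$
\tilde R_{\{e\}}(s\kappa_0y)\geq\tfrac14k^{c\varepsilon}\,\tilde R_{\{f\}}(y)>0.
$$
\label{down}
\end{proposition}

\subsection{The Exchange Rate}

In the general model the signals are not weak. However, the DM can spend a small fraction of her sample on locating the state, which is the localization device of \cite{LeCam,Nussbaum}. On the states that remain, the signals are weak. Moreover, a strategy that changes source in every period can be imitated with a bounded number of batches, by storing observations until they are needed. Proposition \ref{up} then applies and gives our main result.

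\begin{proposition}
Suppose the model has finite uniform entropy. Then the exchange rate equals $\kappa$. More precisely:

(a) Let $s>\kappa$. Then $\omega(\gamma)\rightarrow0$ as $\gamma\rightarrow0$. There is a constant $C$, depending only on $s$, $\kappa$, $M$ and the sizes of the menus, such that every problem of width $k$ satisfies
\begin{equation}
R_\cE(\lfloor st\rfloor)\leq(2k)^{C\omega(\gamma)}\Big[R_\cF(t)+C\exp(-t\gamma^2/C)\Big]
\label{main}
\end{equation}
whenever $\gamma\in(0,1]$, $\omega(\gamma)\leq1/C$ and $t\gamma^2\geq C\log N(\gamma)$.

(b) Let $0<s<\kappa$. There are $k$, $c>0$ and a sequence of problems with $k$ actions such that, in the $t$-th problem, $R_\cE(\lfloor st\rfloor)\geq R_\cF(t)+c$ for all large $t$.
\label{rate}
\end{proposition}

Fixing a small $\gamma$ in (\ref{main}) gives the inequality in the Introduction. In particular, consider a fixed problem of finite width in which learning is slower than exponential, that is, $t^{-1}\log R_\cF(t)\rightarrow0$. Then
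\begin{equation}
\limsup_{t\rightarrow\infty}\frac{R_\cE(\lfloor st\rfloor)}{R_\cF(t)}\leq1\qquad\forall s>\kappa.
\label{ratio}
\end{equation}
As (\ref{main}) is uniform in the prior, it also holds for the suprema of the two losses over priors. These are the minimax losses whenever the minimax theorem applies.

\section{Complexity and Optimal Decisions}

We now compute the exchange rates in the examples of Section \ref{ex}.

\subsection{Allocating Effort to Tasks}

The manager has a continuum of actions for each task. But choosing an effort level amounts to deciding, for every threshold, whether effort should exceed it. Her problem therefore has width two. Let $\underline\theta$ be the infimum of $\theta(x)$ over all states and tasks.

\begin{proposition}
For every $r\in(0,1]$ the exchange rate of contaminated for clean records is
$$
\kappa=\frac1q+\frac{1-q}{q^2\underline\theta}.
$$
If $s>\kappa$, there is a $c>0$ such that the manager's losses satisfy, uniformly in her prior,
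$$
R_\cE(\lfloor st\rfloor)\leq(1+o(1))R_\cF(t)+O\big(\exp(-ct^{1/(1+2r)})\big).
$$
\label{task}
\end{proposition}

Thus a more complex worker takes longer to learn about, but the formula for trading one kind of record against the other is the same.

\subsection{Exploring a Space of Alternatives}

Here the agent experiments actively. The first part of the next result covers both of her problems, as well as action sets that grow rapidly with the sample. The second part shows that some limit on this growth is necessary when the state is rough. Its construction hides signs in cells that are too fine for the sample, in the spirit of \cite{BZ}. We write $\Phi$ for the standard normal distribution function.

\begin{proposition}
(a) For every $r\in(0,1]$ and $m$, the exchange rate of noisy for accurate trials is $5$. If $s>5$, there is a $c>0$ such that, uniformly in the prior,
$$
R_\cE(\lfloor st\rfloor)\leq(1+o(1))R_\cF(t)+O\big(\exp(-t^c)\big).
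$$
This holds for adopting a set, for selecting one alternative, and for any sequence of problems whose widths satisfy $\log k_t=o\big(t^{2r^2/(1+2r)^2}\big)$.

(b) Let $m=1$, $r<1/2$ and $\xi>4r/(1+2r)$. There is a sequence of problems with at most $\exp(t^\xi)$ actions such that, for every $s>0$,
$$
\liminf_{t\rightarrow\infty}\big[R_\cE(\lfloor st\rfloor)-R_\cF(t)\big]\geq\Phi(1)-\Phi(\tfrac12)>0.
$$
\label{explore}
\end{proposition}

\section{Extensions and Further Issues}

We consider first the demand for information, then the entropy assumption, and finally what remains open.

Let $W_\cE(\pi):=\min_t\{R_\cE(t)+\pi t\}$ be the DM's total cost when she commits to a sample size at the price $\pi$ per observation. Assume finite uniform entropy and $0<\kappa<\infty$. Fix a problem of finite width with $t^{-1}\log R_\cF(t)\rightarrow0$. Then
$$
\limsup_{\pi\rightarrow0}\frac{W_\cE(\pi)}{W_\cF(\kappa\pi)}\leq1.
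$$
To see this, let $t_\pi$ be optimal for $\cF$ at the price $\kappa\pi$. Given $s>\kappa$ and $\delta>0$, (\ref{ratio}) provides a $t_0$ such that $W_\cE(\pi)\leq(1+\delta)R_\cF(t_\pi)+s\pi(t_\pi+t_0)$. Also $\pi=o(W_\cF(\kappa\pi))$, because $R_\cF(t)>0$ for all $t$. Now let $s\downarrow\kappa$ and $\delta\downarrow0$. So when data are cheap, no such DM gains a fixed proportion of her costs by paying more than $\kappa$ times as much for an observation from $\cF$.

Finite entropy in the Hellinger distance, which is what \cite{Cripps} uses, is not enough for Proposition \ref{rate}. Fix $s\geq1$, and take the example of Proposition \ref{down} with $\varepsilon=1/2$ and $k^{c/2}>4$. Let the state be a sequence of points of its cube. Let each observation report an index $j$, chosen with probability $2^{-j}$, and a signal about the $j$-th point. This model has finite Hellinger entropy and $\kappa\leq\kappa_0$. Pose the problem for the $j$-th point with $t=\lceil2^jy\rceil$. As $j\rightarrow\infty$ the numbers of relevant observations become Poisson, so $s\kappa_0$ is not sufficient.

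Three questions are not settled here. The additive term in (\ref{main}) means that we do not compare exponential rates of learning. Proposition \ref{explore} places the critical growth of $\log k_t$ between two powers of $t$ when $r<1/2$, but does not identify it. Finally, our menus are finite, so an agent who can try any alternative she names, as in \cite{Callander}, is not covered.

\section{Conclusion}

In convex models with bounded affine densities and finite uniform entropy, Fisher information gives the exact exchange rate between finite menus of experiments for problems of bounded width. The complexity of the state affects how large the sample must be, and how many actions are allowed, but it does not enter the formula for the rate.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{smooth}}
\begin{proof}
All the second derivatives $\psi''$ are non-positive, so the inequality $|\psi'''|\leq\Lambda|\psi''|$ survives sums and integrals with positive weights. It also survives the multiplication of $\mu$ by a fixed positive vector. In $T_g$ these vectors lie in $[M^{-1},M]^n$, so we may differentiate under the integral. This proves the first claim.

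Now fix $x\in\R^k_{++}$ and write $S=S_p(x)$. Let $E_w$ denote the mean under the weights $w_a\propto x_a^{-p}$. For a vector $\delta$, let $\bar\delta$, $m_2$ and $m_3$ be its mean and its second and third central moments under $w$. Along the line $x(1+u\delta)$ the proportional rates of change are $\delta_a(u)=\delta_a/(1+u\delta_a)$. At $u=0$ we have $\delta_a'=-\delta_a^2$ and $w_a'=-pw_a(\delta_a-\bar\delta)$. Hence
$$
\bar\delta'=-(p+1)m_2-\bar\delta^2,\qquad m_2'=-(p+2)m_3-4\bar\delta m_2.
$$
The derivatives of $S_p$ along this line are therefore
\begin{equation}
S'=S\bar\delta,\qquad S''=-(p+1)Sm_2,\qquad S'''=(p+1)S\big[(p+2)m_3+3\bar\delta m_2\big].
\label{der}
\end{equation}
In particular $S_p$ is increasing and concave, so $S_p(\phi_1,\dots,\phi_k)$ is concave. It is also $C^3$ and homogeneous of degree one.

Let $\psi_a(u):=\phi_a(\mu(1+uh))$ and $\psi:=S_p(\psi_1,\dots,\psi_k)$. At $u=0$ put $x_a=\psi_a$, $\delta_a=\psi_a'/\psi_a$ and $\tau_a=-\psi_a''/\psi_a\geq0$. Each $\psi_a$ is positive and concave on $(-1,1)$, so $|\delta_a|\leq1$. Thus $|\delta_a-\bar\delta|\leq2$ and $|m_3|\leq2m_2$. The chain rule, (\ref{der}) and the polarization of $S''$ give
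\begin{align*}
-\psi''&=(p+1)Sm_2+SE_w\tau,\\
\psi'''&=(p+1)S\big[(p+2)m_3+3\bar\delta m_2\big]+3(p+1)SE_w\big[(\delta-\bar\delta)\tau\big]+SE_w[\psi_a'''/\psi_a].
\end{align*}
It follows that
$$
|\psi'''|\leq(2p+7)(p+1)Sm_2+\big(6(p+1)+\Lambda\big)SE_w\tau\leq\big(\Lambda+7(p+1)\big)|\psi''|.\qedhere
$$
\end{proof}

\subsection{Proof of Lemma \ref{one}}
\begin{proof}
By homogeneity we may take $\sum_i\mu_i=1$. Let $\bar\theta:=\sum_i\mu_i\theta_i\in\Theta_0$. For $g\in\{e,f\}$ put $h_i(x):=g_{\theta_i}(x)/g_{\bar\theta}(x)-1$, and let $E_g$ be the expectation when $x$ has density $g_{\bar\theta}$. Then
$$
|h_i|\leq\varepsilon,\qquad E_gh=0,\qquad T_g\phi(\mu)=E_g\phi(\mu(1+h)).
$$

Fix $x$ and let $\psi(u):=\phi(\mu(1+uh))$. Apply smoothness at the belief $\mu(1+uh)$, in the direction $h/(1+uh)$. This gives $|\psi'''(u)|\leq\Lambda\varepsilon(1-u\varepsilon)^{-1}|\psi''(u)|$ for $u\in[0,1]$. Let $Q(h):=-\psi''(0)$. By Gr\"onwall's inequality,
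$$
(1-\varepsilon)^\Lambda Q(h)\leq-\psi''(u)\leq(1-\varepsilon)^{-\Lambda}Q(h).
$$
The linear term of the Taylor expansion of $\psi$ has mean zero, so
\begin{equation}
\tfrac12(1-\varepsilon)^{\Lambda}E_gQ(h)\leq\phi(\mu)-T_g\phi(\mu)\leq\tfrac12(1-\varepsilon)^{-\Lambda}E_gQ(h).
\label{taylor}
\end{equation}

As $\phi$ is concave, $Q$ is a positive semidefinite quadratic form. Hence $Q(h)=\sum_l(\sum_iq_{li}\mu_ih_i)^2$ for finitely many vectors $q_l$ that do not depend on $g$. Put $\bar q_l:=\sum_i\mu_iq_{li}$ and $v_l:=\sum_i\mu_i(q_{li}-\bar q_l)\theta_i$. The coefficients in $v_l$ sum to zero, so $v_l\in V$. Because $g$ is affine, $\sum_iq_{li}\mu_ih_i=g_{v_l}/g_{\bar\theta}$. Therefore
$$
E_gQ(h)=\sum_lI_g(\bar\theta,v_l).
$$
The lemma follows from this identity, (\ref{taylor}) and $I_f\leq\kappa_0I_e$.
\end{proof}

\subsection{Proof of Proposition \ref{up}}
\begin{proof}
Let $\theta_1,\dots,\theta_n$ be the support of the prior. Round the losses up to a fine grid in $(0,1]$. This changes expected losses by an arbitrarily small amount. So we may assume that the losses are strictly positive and that there are finitely many tasks, with weights $\lambda_z$.

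We first use binomial batches. For an integer $J>\max\{y,sy\}$ define
$$
F_j:=(1-y/J)\,\mathrm{Id}+(y/J)T_{f_j},\qquad G_j:=(1-sy/J)\,\mathrm{Id}+(sy/J)T_{e_j}.
$$
A batch from $f_j$ acts on loss functions as $F_j^J$, and a batch from $e_j$ acts as $G_j^J$. These operators are linear and monotone, and they preserve smoothness. If $\phi$ is $7B(p+1)$-smooth, then Lemma \ref{one} and the choice of $s$ give $G_j\phi\leq F_j\phi$. Apply this to $F_j^{J-i-1}\phi$, and then apply $G_j^i$ to both sides. We get $G_j^{i+1}F_j^{J-i-1}\phi\leq G_j^iF_j^{J-i}\phi$. Chaining these inequalities over $i$ gives
\begin{equation}
G_j^J\phi\leq F_j^J\phi.
\label{batch}
\end{equation}

Let $L_{za}(\mu):=\sum_i\mu_iL(z,a,\theta_i)$, which is $0$-smooth. With $b$ batches remaining, the true losses satisfy
$$
\rho_0^\cE=\rho_0^\cF=\sum_z\lambda_z\min_aL_{za},\qquad
\rho_b^\cE=\min_jG_j^J\rho_{b-1}^\cE,\qquad\rho_b^\cF=\min_jF_j^J\rho_{b-1}^\cF.
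$$
Define the smoothed losses
$$
\phi_0:=\sum_z\lambda_zS_p(L_{z1},\dots,L_{zk}),\qquad
\phi_b:=S_p(F_1^J\phi_{b-1},\dots,F_m^J\phi_{b-1}).
$$
By Lemma \ref{smooth}, $\phi_b$ is $7(b+1)(p+1)$-smooth. By (\ref{ces}), $\phi_b\leq\rho_b^\cF$.

We claim that $\rho_b^\cE\leq(km^b)^{1/p}\phi_b$ for $b\leq B$. For $b=0$ this is (\ref{ces}). If it holds for $b-1$, then (\ref{batch}) and (\ref{ces}) give
$$
\rho_b^\cE\leq(km^{b-1})^{1/p}\min_jG_j^J\phi_{b-1}\leq(km^{b-1})^{1/p}\min_jF_j^J\phi_{b-1}\leq(km^b)^{1/p}\phi_b.
$$
Hence $\rho_B^\cE\leq(km^B)^{1/p}\rho_B^\cF$. As $J\rightarrow\infty$ the batch sizes converge in total variation to Poisson variables. The losses are bounded, so the inequality passes to the limit.
\end{proof}

\subsection{Proof of Proposition \ref{down}}
\begin{proof}
Choose $K\geq1$ so large that $K\geq12(D+s)$, where $D:=1+\log(2K^2)$. Let $n:=k/2$, $\alpha:=\varepsilon/4$ and $\Theta:=[-1,1]^n$. The source $f$ reports a uniformly random index $i$ and a sign with mean $\alpha\theta_i$. The source $e$ does the same with mean $\alpha\theta_i/K$. Both are $\varepsilon$-weak, and
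$$
I_f(\theta,v)=\frac{\alpha^2}{n}\sum_i\frac{v_i^2}{1-\alpha^2\theta_i^2}\leq2K^2I_e(\theta,v).
$$
So we take $\kappa_0:=2K^2$. The prior is uniform on $\{-1,1\}^n$. An action names an index $i$ and a guess of $\theta_i$, and the loss is one if the guess is wrong. Let $h:=\lfloor\log n/(2D)\rfloor$ and $y:=nh/K^2$. Choose $k_0$ so that $h\geq1$.

Under $f$ the data on different indices are independent, and each index receives a Poisson number of signs with mean $h/K^2$. The probability that an index receives exactly $h$ signs, all positive, is at least
$$
\exp(-h/K^2)\frac{(h/2K^2)^h}{h!}\geq\exp(-Dh)\geq n^{-1/2}.
$$
A guess at such an index is wrong with posterior probability at most $((1-\alpha)/(1+\alpha))^h\leq\exp(-2\alpha h)$. Hence
$$
0<\tilde R_{\{f\}}(y)\leq\exp(-2\alpha h)+\exp(-\sqrt n)\leq2\exp(-2\alpha h).
$$

Under $e$ the number $H_i$ of signs at the index $i$ is Poisson with mean $2sh$. By Jensen's inequality,
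$$
E\max_iH_i\leq\log\sum_iE\exp(H_i)\leq\log n+4sh\leq4(D+s)h.
$$
Each sign moves the log-odds of $\theta_i$ by at most $3\alpha/K$. Every action is therefore wrong with posterior probability at least $\frac12\exp(-3\alpha\max_iH_i/K)$. Jensen's inequality and the choice of $K$ now give $\tilde R_{\{e\}}(s\kappa_0y)\geq\frac12\exp(-\alpha h)$.

The ratio of the two losses is at least $\frac14\exp(\alpha h)$. As $h\geq\log k/(8D)$, the claim holds with $c=1/(32D)$.
\end{proof}

\subsection{Proof of Proposition \ref{rate}}
\begin{proof}[Proof of (a)]
Let $m:=|\cF|$. Fix $\kappa'\in(\kappa,s)$, and then $\eta\in(0,1)$ such that
\begin{equation}
\eta+\kappa'(1+\eta)^2(1+2\eta)<s.
\label{eta}
\end{equation}
Below, $c$ and $C$ are positive constants that depend only on $s$, $\kappa$, $M$, $|\cE|$ and $m$. We may assume that $t$ exceeds such a constant, as otherwise (\ref{main}) is trivial for large $C$.

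\emph{Step 1: the modulus.} By (\ref{kappa}), $\Vert f_\theta-f_{\theta'}\Vert_2^2\leq M^2\kappa'd(\theta,\theta')^2$ for all $f\in\cF$. Take any sequence of pairs with $d(\theta_i,\theta_i')\rightarrow0$. By total boundedness, along a subsequence $g_{\theta_i}-g_{\theta_i'}$ converges in $L_\infty$ for every $g\in\cE\cup\cF$. Each limit has zero $L_2$ norm, and so vanishes. Thus $\omega(\gamma)\rightarrow0$. Also $\omega(6\gamma)\leq6\omega(\gamma)$, because both distances scale linearly along segments of $\Theta$.

\emph{Step 2: finite priors.} Partition $\Theta$ into finitely many measurable sets of $d_\infty$-diameter at most $\delta$. Replace each set by one of its points, and the loss by its conditional mean on that set. This changes the expected loss of any strategy with $T$ observations by at most $T\delta$. As $\delta$ is arbitrary, it is enough to prove (\ref{main}) for a prior $\mu$ with finite support.

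\emph{Step 3: batches.} Let $b:=\eta t/m$, $y:=(1+\eta)b$ and $B:=\lceil m/\eta\rceil+m$. Then $By\leq(1+\eta)(1+2\eta)t$. A strategy with $t$ observations from $\cF$ can be imitated as follows. Keep a stock of unused observations from each source, and order a batch whenever the strategy calls on a source whose stock is empty. If every batch has at least $b$ observations, at most $t/b+m\leq B$ batches are needed. The Poisson tail bound gives
\begin{equation}
\tilde R_\cF(y)\leq R_\cF(t)+C\exp(-ct).
\label{s3}
\end{equation}

\emph{Step 4: locating the state.} This is a standard estimate on a net. The DM with the menu $\cE$ first takes $n:=\lfloor\eta t/|\cE|\rfloor$ observations $X^e_1,\dots,X^e_n$ from each source. She chooses the point $\hat\zeta$ of a smallest $\gamma$-net that maximizes
$$
A(\zeta):=\sum_{e\in\cE}\Big[\frac2n\sum_{l=1}^ne_\zeta(X^e_l)-\Vert e_\zeta\Vert_2^2\Big].
$$
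Let $\theta$ be the state and $\zeta_*$ a net point with $d(\zeta_*,\theta)\leq\gamma$. Let $\zeta$ be a net point with $D:=d(\zeta,\theta)>3\gamma$. Then $A(\zeta)-A(\zeta_*)$ has mean $d(\zeta_*,\theta)^2-D^2\leq-8D^2/9$. It is an average of $n$ independent terms, each bounded by a constant and with variance at most $4Md(\zeta,\zeta_*)^2\leq8MD^2$. By Bernstein's inequality it is non-negative with probability at most $\exp(-cnD^2)$. So, if $t\gamma^2\geq C\log N(\gamma)$,
\begin{equation}
\mathbb{P}_\theta\big(d(\hat\zeta,\theta)>3\gamma\big)\leq N(\gamma)\exp(-cn\gamma^2)\leq\exp(-t\gamma^2/C).
\label{s4}
\end{equation}

\emph{Step 5: the local comparison.} The set $\Theta_\zeta:=\{\theta:d(\theta,\zeta)\leq3\gamma\}$ is convex. By Step 1, all the sources are $\varepsilon$-weak on it, with $\varepsilon:=6M\omega(\gamma)$. (If $\omega(\gamma)=0$, use any small $\varepsilon>0$ and let it tend to zero at the end.)

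For each $f\in\cF$, (\ref{kappa}) provides weights $c_e\geq0$ that sum to $\kappa'$ and satisfy $I_f(\zeta,\cdot)\leq\sum_ec_eI_e(\zeta,\cdot)$. Let $\tilde f$ be the source that selects $e$ with probability $c_e/\kappa'$, and reports both $e$ and an observation from it. It uses one observation from $\cE$ and is $\varepsilon$-weak on $\Theta_\zeta$. For $\theta\in\Theta_\zeta$,
$$
I_f(\theta,v)\leq(1+\varepsilon)I_f(\zeta,v)\leq(1+\varepsilon)\kappa'I_{\tilde f}(\zeta,v)\leq(1+\varepsilon)^2\kappa'I_{\tilde f}(\theta,v).
$$
Let $\cE_\zeta$ be the menu of these $m$ sources. Put $p:=c/\varepsilon$. If $c$ and $\omega(\gamma)$ are small enough, then
$(1+\varepsilon)^2(1-\varepsilon)^{-14B(p+1)}\leq1+\eta$. So Proposition \ref{up} applies on $\Theta_\zeta$ with the ratio $s':=(1+\eta)\kappa'$. We apply it to the unnormalized prior
$$
\mu_\zeta(\theta):=\mu(\theta)\,\mathbb{P}_\theta(\hat\zeta=\zeta)\,\mathbf{1}\{\theta\in\Theta_\zeta\}.
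$$
Making the prior explicit in the notation, we obtain
\begin{equation}
\sum_\zeta\tilde R_{\cE_\zeta}(s'y;\mu_\zeta)\leq(km^B)^{1/p}\sum_\zeta\tilde R_\cF(y;\mu_\zeta)\leq(2k)^{C\omega(\gamma)}\tilde R_\cF(y;\mu).
\label{s5}
\end{equation}
The last inequality holds because $\sum_\zeta\mu_\zeta\leq\mu$, and the same strategy can be used for every $\zeta$.

\emph{Step 6: the strategy.} After Step 4 the DM plays the batch problem for the menu $\cE_{\hat\zeta}$ and the prior $\mu_{\hat\zeta}$. This requires a Poisson number of observations, with mean
$Bs'y\leq\kappa'(1+\eta)^2(1+2\eta)t$. By (\ref{eta}), her total exceeds $\lfloor st\rfloor$ with probability at most $C\exp(-ct)$. In that case she stops and acts arbitrarily. So $R_\cE(\lfloor st\rfloor)$ is at most the sum of this probability, the bound (\ref{s4}) and the left side of (\ref{s5}). Together with (\ref{s3}) and $\gamma\leq1$, this proves (\ref{main}).
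\end{proof}

\begin{proof}[Proof of (b)]
As $s<\kappa$, there are $\theta$ and $f$ with the following property. For all weights $c_e\geq0$ that sum to $s$, some $v$ has $I_f(\theta,v)>\sum_ec_eI_e(\theta,v)$. These weights form a compact set, so finitely many directions $v_1,\dots,v_n$ suffice. The minimax theorem for finite games gives a mixture of these directions that works against all the weights. Absorbing the square roots of its probabilities into the $v_l$, we have
\begin{equation}
\sum_lI_f(\theta,v_l)>s\max_{e\in\cE}\sum_lI_e(\theta,v_l).
\label{gap}
\end{equation}
Each $v_l$ is a multiple of a difference of two states. Move $\theta$ slightly towards the average of these $2n$ states. Then (\ref{gap}) still holds, and $\theta+\sum_lx_lv_l\in\Theta$ for all small $x\in\R^n$.

Fix $b\in(0,1)$. In the $t$-th problem the state is $\theta+bt^{-1/2}\sum_l\sigma_lv_l$, where $\sigma$ is uniform on $\{-1,1\}^n$. For the moment let the action be $a\in[-1,1]^n$, with the loss $\Vert a-\sigma\Vert^2/4n$. A sampling strategy then achieves the loss $(n-E\Vert\hat\sigma\Vert^2)/4n$, where $\hat\sigma$ is the final posterior mean.

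Let $\Gamma_g$ be the matrix with entries $\int g_{v_l}g_{v_{l'}}/g_\theta\,d\nu_g$. Suppose the current posterior covariance of $\sigma$ is $\Sigma$ and the source $g$ is used. An observation $x$ moves the posterior mean by $bt^{-1/2}\Sigma\,(g_{v_l}(x))_l/\bar g(x)$, where the predictive density $\bar g$ is $g_\theta(1+O(t^{-1/2}))$. The conditional mean square of this move is
$$
b^2t^{-1}\tr(\Sigma\Gamma_g\Sigma)\big(1+O(t^{-1/2})\big).
$$

Each observation adds $O(b^2/t)$ to the mutual information between $\sigma$ and the history. By Pinsker's inequality, $E\Vert\Sigma-\mathrm{Id}\Vert=O(b)$ at all dates up to $\max\{s,1\}t$, uniformly over strategies. The moves of the posterior mean are orthogonal. Summing their mean squares, every strategy with $\lfloor st\rfloor$ observations from $\cE$ has
$$
E\Vert\hat\sigma\Vert^2\leq b^2s\max_e\tr\Gamma_e+O(b^3)+O(t^{-1/2}),
$$
whereas $t$ observations from $f$ give $E\Vert\hat\sigma\Vert^2=b^2\tr\Gamma_f+O(b^3)+O(t^{-1/2})$.

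By (\ref{gap}), for small $b$ there is a $c>0$ such that $R_\cE(\lfloor st\rfloor)\geq R_\cF(t)+2c$ for all large $t$. Now restrict $a$ to a fixed fine grid. This does not lower $R_\cE$, and it raises $R_\cF$ by at most $c$, which proves (b).

Part (a), with $\gamma$ small and fixed, shows that every $s>\kappa$ is sufficient. Part (b) shows that no $s<\kappa$ is. The exchange rate is therefore $\kappa$.
\end{proof}

\subsection{Proof of Proposition \ref{task}}
\begin{proof}
The densities are equicontinuous, so Proposition \ref{rate} applies. Here $I_f=\int v^2/\theta$ and $I_e=q^2\int v^2/(q\theta+1-q)$. At a given state their ratio is at most the maximum over $x$ of $(q\theta(x)+1-q)/(q^2\theta(x))$. This bound is approached by smooth functions $v$ that integrate to zero and are supported near the maximizer. Such functions lie in $V$, because the uniform density can be perturbed in their direction. This gives the formula for $\kappa$.

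Next we show that the problem has width two. Let $\ell'(c,\theta)=(1-\beta)(1-(\theta/c)^\beta)$ be the derivative of $\ell$ in its first argument. It is never optimal to choose an effort outside $[M^{-1},M]$, and for $a$ and $\theta$ in this interval,
$$
\ell(a,\theta)=\int_{1/M}^M\Big[\mathbf{1}\{a>c\}\,\ell'(c,\theta)_++\mathbf{1}\{a\leq c\}\,\ell'(c,\theta)_-\Big]dc.
$$
Treat each pair $(x,c)$ as a task with the two actions ``$a(x)>c$'' and ``$a(x)\leq c$''. The first action is optimal when the posterior mean of $\ell'(c,\theta(x))$ is negative. This mean increases in $c$, so the optimal binary actions are consistent with a single effort $a(x)$. After rescaling, the manager's Bayes loss is thus that of a problem of width two.

Finally, $d$ is a multiple of $\Vert\theta-\theta'\Vert_2$, and $d_\infty=\Vert\theta-\theta'\Vert_\infty$. By \cite{KT}, $\log N(\gamma)=O(\gamma^{-1/r})$. If $\Vert\theta-\theta'\Vert_\infty=u$, then $|\theta-\theta'|\geq u/2$ on an interval with length of order $u^{1/r}$. Hence $\omega(\gamma)=O(\gamma^{2r/(1+2r)})$. Let $\gamma_t$ be a large multiple of $t^{-r/(1+2r)}$. The conditions for (\ref{main}) then hold for large $t$, and
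\begin{equation}
t\gamma_t^2\geq t^{1/(1+2r)},\qquad\omega(\gamma_t)=O\big(t^{-2r^2/(1+2r)^2}\big).
\label{holder}
\end{equation}
Substituting into (\ref{main}) completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{explore}}
\begin{proof}[Proof of (a)]
On the $j$-th interval $X_j$, the accurate and noisy sources have the Fisher informations $m\int_{X_j}v^2/(1-\theta^2)$ and $m\int_{X_j}v^2/(4-\theta^2)$. Their ratio is at most $5$. Taking $\theta\equiv1/2$ and $v$ supported in $X_j$ shows that $\kappa=5$.

The estimates (\ref{holder}) hold here by the same argument, so (\ref{main}) gives the claim for the widths $k_t$. Adopting a set is a problem of width two. For selecting one alternative, restrict the choice to a uniform grid with $k_t=\lceil\exp(t^{r^2/(1+2r)^2})\rceil$ points. This does not lower $R_\cE$, and it raises $R_\cF$ by at most $k_t^{-r}$.
\end{proof}

\begin{proof}[Proof of (b)]
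Choose $b$ with $2/(1+2r)<b<\min\{1,\xi\}/(2r)$. Divide $[0,1]$ into $J:=\lceil t^b\rceil$ equal cells. Let $w_i$ be the trapezoidal function that vanishes outside the cell $i$ and equals one on its middle half. Put $\alpha:=J^{-r}/8$, and let the state be $\theta=\alpha\sum_i\sigma_iw_i$, where the $\sigma_i$ are independent uniform signs. This function satisfies the H\"older condition.

Let $n:=\lceil\alpha^{-2}\rceil$. The choice of $b$ gives $n=o(t)$ and $t^2/J=o(n)$. An action names a set $A$ of $n$ cells and a sign $a_i$ for each of them. The loss is one if $\sum_{i\in A}a_i\sigma_i\leq0$, and zero otherwise. For large $t$ there are at most $(2J)^n\leq\exp(t^\xi)$ actions.

Under either technology the signs remain independent given the data. Let $P$ be the number of pairs of trials that fall in the same cell. For both samples $EP=O(t^2/J)=o(n)$.

With $t$ accurate trials, the probability tends to one that at least $n$ cells are tried exactly once, and in their middle halves. Name $n$ such cells and their observed outcomes. Each $a_i\sigma_i$ then has posterior mean $\alpha$. As $\alpha\sqrt n\rightarrow1$, the central limit theorem gives $R_\cF(t)\leq\Phi(-1)+o(1)$.

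With noisy trials, a cell that is tried $h_i$ times has $|E(\sigma_i\mid\text{data})|\leq h_i\alpha/2$. Every set $A$ has $\sum_{i\in A}h_i\leq n+P$. So, for every action, the posterior mean of $\sum_{i\in A}a_i\sigma_i$ is at most $(n+P)\alpha/2$. Its posterior variance is at least $n-(n+P)\alpha/2$. The Berry--Esseen theorem, which is uniform over actions, gives $R_\cE(\lfloor st\rfloor)\geq\Phi(-\frac12)-o(1)$. Subtracting the two bounds proves the claim.
\end{proof}

\end{document}
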